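\documentclass[11pt]{article}

\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newmdenv[linewidth=0.4pt,skipabove=6pt,skipbelow=6pt]{paperbox}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{How Long the Lorenz--63 System with Small Noise\\ Can Be Filtered from Its Third Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

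\begin{abstract}
A basic question in nonlinear filtering is which partial observations allow a chaotic signal to be tracked over long times. For the Lorenz--63 model, the third component is the standard case left out of the accuracy theory: it does not synchronize the other two components, and it cannot see a simultaneous change of their sign. We treat this case at the classical parameters, with additive system noise $\epsilon$, observation noise $\sigma$ and a known initial state. We first show that the optimal filter recovers $x_1^2$, $x_1x_2$, $x_2^2$ and $x_3$ with mean-square error $O((\epsilon+\sigma)^2)$, uniformly in time. Our main result determines how long the remaining sign is remembered. Let $\epsilon$ be small and $\sigma=O(\epsilon)$, and average the optimal mean-square error of the state over $[0,T]$ and over initial states near the attractor and away from the origin. This average lies between two constant multiples of $\min\{1,\epsilon T\}$ whenever $\log^4(1/\epsilon)\le T\le e^{c/\epsilon^2}$. A recursive estimator attains the upper bound. The lower bound holds for every $\sigma$, including exact observation, so that no filter can track the state beyond times of order $1/\epsilon$. The proofs combine Tucker's theorem on the Lorenz attractor with two-sided estimates for passages of the noisy flow near the origin.
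\end{abstract}

\section{Introduction}

Data assimilation seeks to reconstruct a chaotic trajectory from incomplete and noisy measurements. The conditional mean has the smallest mean-square error among all estimators, so its long-time behavior separates the shortcomings of an algorithm from the limitations of the data. The Lorenz--63 model \citep{lorenz} is the usual first test of this distinction.

The existing accuracy theory rests on synchronization or detectability. \citet{pecora} found that the first or the second component of the model synchronizes the remaining ones, whereas the third does not. For the first component, this mechanism leads to rigorous long-time bounds for direct insertion \citep{hayden}, for 3DVAR \citep{law}, and for the optimal filter \citep{sanz}. \citet{picard} proves small-noise efficiency of the extended Kalman filter under detectability, and \citet{paulin} obtain concentration results when the observations identify the state. These results do not cover the third component, because the model and the observation are both invariant under
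\[
 S(x_1,x_2,x_3)=(-x_1,-x_2,x_3).
\]

This symmetry is well known. The quotient dynamics is studied by \citet{miranda}, its effect on observability by \citet{letellier}, and the resulting bimodal posterior serves as a benchmark for non-Gaussian filters \citep{feng}. A scalar relative is the problem of deciding between two branches of a non-injective sensor \citep{fleming}. Symmetry alone does not settle the filtering problem, since a known initial state fixes the sign at time zero. The stability theory of \citet{vanhandel} shows that initial information is eventually forgotten when the signal is ergodic and the observations are nondegenerate, but it gives no time scale.

The question arises concretely in the work of \citet{kt}. They apply the small-system-noise expansion of \citet{kurisakia,kurisakib} to the stochastically forced Lorenz--63 model and stabilize it by repeated resets. Their second-order filter is close to a large particle filter under full observation. When only the third component is observed, it is accurate over a short horizon but fails in all 300 long runs. The particle filter itself then has a root-mean-square error of about 6, against at most 2.1 for the other observation patterns. One would like to know how much of this failure a better representation could remove.

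In this paper, we answer that question for small noise. Everything except one sign can be estimated to noise level for all time. The sign is at risk only when the trajectory comes within noise distance of the stable manifold of the origin. We prove that passages within distance $\epsilon$ occur at a rate of exact order $\epsilon$, and that each of them destroys a fixed fraction of the information about the sign, even if the third component is observed without error.

Counting these passages requires control of the noisy flow at the scale of the noise itself. Weak convergence of invariant measures, as in the theory of stochastic stability \citep{kifer}, does not give such control, and the local analysis of a noisy saddle \citep{bakhtin} does not say how often a chaotic flow enters the critical window. We adapt the standard pairs and growth estimates of \citet{chernov}, with an affine subdivision in the manner of \citet{yomdin}. Since first-return maps of a diffusion are not smooth, we replace them by maps obtained from Brownian scaling.

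Our results, all for the classical parameters and additive isotropic system noise, are the following.
\begin{enumerate}
\item The state modulo $S$, represented by $(x_1^2,x_1x_2,x_2^2,x_3)$, is filtered with mean-square error $O((\epsilon+\sigma)^2)$, uniformly in time.
\item A recursive estimator tracks the full state with mean-square error $O((\epsilon+\sigma)(1+t))$, on average over initial states near the attractor and away from the origin.
\item For small $\epsilon$, every $\sigma\ge0$ and initial states in the basin of the attractor, the filter becomes symmetric at a rate at least of order $\epsilon$, up to an exponentially small remainder. We also obtain a lower bound on the time-averaged error, which matches the preceding upper bound when $\sigma=O(\epsilon)$ and $\log^4(1/\epsilon)\le T\le e^{c/\epsilon^2}$.
\end{enumerate}
The last two results use the computer-assisted theorem of \citet{tucker}. The constants are not explicit, and the bounds do not match when $\epsilon\ll\sigma$.

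Section 2 states the results, and Section 3 treats filtering modulo the symmetry. Section 4 counts the passages near the origin. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses what remains open.

\section{Setting and main results}
\subsection{The model}
Write $x=(w,z)$ with $w=(x_1,x_2)$ and $z=x_3$, and put $b=8/3$. The Lorenz--63 drift is
\[
 a(x)=\begin{pmatrix}M(z)w\\x_1x_2-bz\end{pmatrix},\qquad
 M(z)=\begin{pmatrix}-10&10\\28-z&-1\end{pmatrix}.
\]
We denote its flow by $\Phi_t$. The signal $X_t=(w_t,z_t)$ and the observation satisfy
\begin{align}
 dX_t&=a(X_t)\,dt+\epsilon\,dV_t,\qquad X_0=x_0,\label{eq:X}\\
 dY_t&=z_t\,dt+\sigma\,dW_t,\qquad Y_0=0,
\end{align}
where $V$ and $W$ are independent Wiener processes of dimensions three and one, $0<\epsilon\le1$ and $\sigma\ge0$. The case $\sigma=0$ is exact observation of $z$. Let $\mathcal Y_t$ be the observation filtration and $\pi_t$ the conditional law of $X_t$ given $\mathcal Y_t$. We set
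\[
 \delta=\epsilon+\sigma,\qquad
 \mathcal E_t(x_0)=E_{x_0}\big|X_t-E[X_t|\mathcal Y_t]\big|^2,\qquad
 q(x)=(x_1^2,x_1x_2,x_2^2,x_3).
\]
The letters $c,C$ denote positive constants independent of $\epsilon$, $\sigma$ and time.

We record two elementary bounds. The function $\mathcal V(x)=|w|^2+(z-38)^2$ satisfies $a\cdot\nabla\mathcal V\le C-2\mathcal V$. Hence the generator $\mathcal L$ of \eqref{eq:X} satisfies $\mathcal LF\le(C-\mathcal V)F/(2\epsilon^2)$ for $F=\exp(\mathcal V/(2\epsilon^2))$, and $\sup_tEF(X_t)\le e^{C/\epsilon^2}$ for $x_0$ in a bounded set. It follows that a sufficiently large sublevel set $\mathcal K$ of $\mathcal V$ is symmetric and forward invariant under $\Phi_t$, and
\begin{equation}\label{eq:tail}
 \sup_tP(X_t\notin\mathcal K)\le e^{-1/\epsilon^2},\qquad
 \sup_tE|X_t|^p\le C_p\quad(p\ge1).
\end{equation}
Next, for bounded $x_0$ and fixed $T$, Gronwall's inequality gives
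\begin{equation}\label{eq:close}
 \sup_{t\le T}|X_t-\Phi_t(x_0)|\le C_T\,\epsilon\sup_{t\le T}|V_t|
\end{equation}
whenever the right-hand side is at most one.

\subsection{The Lorenz attractor}
We use the following known facts. A \emph{trapping region} is a compact set $U$ with $\Phi_t(U)\subset\inte U$ for all $t>0$, and $W^s(0)$ is the set of points whose orbits tend to the origin.

\begin{proposition}[\citealp{tucker,mpp,am}]\label{prop:tucker}
The flow has a compact invariant attractor $\Lambda$ whose only equilibrium is the origin. It has arbitrarily small trapping neighborhoods. Every sufficiently small one, $U$, carries a continuous line field, spanned at $x$ by a unit vector $e(x)$, with the following properties.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item The line field is invariant under $\partial\Phi_t$, and $|\partial\Phi_t(x)e(x)|\le Ce^{-(41/3+\theta)t}$ for some $\theta>0$ and all $x\in U$, $t\ge0$.
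\item For each $\alpha>0$ there is $\alpha'>0$ such that, if a vector makes an angle at least $\alpha$ with the line field, all its forward images make an angle at least $\alpha'$ with it.
\item The vectors $a(x)$ and $e(x)$ are linearly independent for $x\in\Lambda\setminus\{0\}$.
\item The set $W^s(0)$ is dense in $\inte U$.
\end{enumerate}
\end{proposition}

We indicate how this form follows from the references. The attractor is singular hyperbolic: it carries a dominated splitting $E^s\oplus E^{cu}$ in which the line $E^s$ is contracted, area in $E^{cu}$ is expanded, and $a\in E^{cu}$. The line field and an invariant cone field around $E^{cu}$ extend to a neighborhood \citep[Section 3]{am}. Since $\det\partial\Phi_t=e^{-41t/3}$, area expansion gives (L1). Domination gives (L2), and $a\in E^{cu}$ gives (L3). Finally, Tucker's return map descends along stable leaves to an expanding interval map whose discontinuity corresponds to $W^s(0)$. Every interval therefore has an iterate that meets the discontinuity, which gives (L4).

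\subsection{Main results}
\begin{theorem}[Accuracy modulo the symmetry]\label{thm:quotient}
For every compact $K\subset\R^3$ there is $C$ such that, for $x_0\in K$ and $\epsilon,\sigma\le1$,
\[
 \sup_{t\ge0}E\big|q(X_t)-E[q(X_t)|\mathcal Y_t]\big|^2\le C\delta^2.
\]
\end{theorem}

\begin{theorem}[Retention of the sign]\label{thm:upper}
There is an open set $O\supset\Lambda\setminus\{0\}$, contained in the basin of $\Lambda$, such that for every compact $K\subset O$, all $\epsilon,\sigma\le1$ and all $t\ge0$,
\[
 \int_K\mathcal E_t(x_0)\,dx_0\le C_K\,\delta(1+t).
\]
\end{theorem}

\begin{theorem}[Loss of the sign]\label{thm:lower}
Let $K$ be a compact subset of the basin of $\Lambda$. There are $c,C,\epsilon_0>0$ such that, for $x_0\in K$, $\epsilon\le\epsilon_0$ and every $\sigma\ge0$,
\begin{align}
 E\,\tv(\pi_t,S\pi_t)&\le Ce^{-c\epsilon t}+e^{-c/\epsilon^2},&&t\ge0,\label{eq:symmetrize}\\
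 \frac1T\int_0^T\mathcal E_t(x_0)\,dt&\ge c\min\{1,\epsilon T\},&&\log^4(1/\epsilon)\le T\le e^{c/\epsilon^2}.\label{eq:lower}
\end{align}
Here $S\pi_t$ is the image of $\pi_t$ under $S$, and $\tv\le1$ is the total variation distance.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $K\subset O$ be compact with positive volume, and let $\epsilon$ be small.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\sigma/\epsilon$ stays bounded and $\log^4(1/\epsilon)\le T\le e^{c/\epsilon^2}$, then
\[
 c\min\{1,\epsilon T\}\le\frac1T\int_0^T\!\!\int_K\mathcal E_t(x_0)\,dx_0\,dt\le C\min\{1,\epsilon T\}.
\]
\item If $x_0\in K$ and $\sigma\le1$, the expected $1$-Wasserstein distance from $\pi_t$ to the equal mixture of point masses at $X_t$ and $SX_t$ is at most $C(\delta^{1/2}+e^{-c\epsilon t})$ for all $t\ge0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The average over $x_0$ in Theorem~\ref{thm:upper} reflects a real obstruction. If $x_0$ belongs to the dense set $W^s(0)\cap U$, a fixed fraction of the sign information is lost by time $O(\log(1/\epsilon))$; see Lemma~\ref{lem:reflection}.
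\end{remark}

\section{Filtering modulo the symmetry}
\subsection{An observability inequality}
Along a deterministic orbit, $q$ satisfies the closed equation
\begin{equation}\label{eq:q}
 \dot q=\mathsf L(z)q,\qquad
 \mathsf L(z)=\begin{pmatrix}
 -20&20&0&0\\28-z&-11&10&0\\0&2(28-z)&-2&0\\0&1&0&-b
 \end{pmatrix},\qquad z=q_4.
\end{equation}
It is linear once the observed component is given. We show that it is observable along every orbit, including those on the $z$-axis. For an integer $m$, put
\[
 G(x)=\Big(\int_0^{j/m}z(\Phi_t(x))\,dt\Big)_{j=1}^m.
\]

\begin{lemma}\label{lem:observability}
If $m$ is large enough, then $|q(x)-q(x')|\le C|G(x)-G(x')|$ for all $x,x'\in\mathcal K$.
\end{lemma}
\begin{proof}
Let $z_t=z(\Phi_t(x))$. Suppose that a solution of $\dot f=\mathsf L(z_t)f$ has $f_4=0$ on $[0,1]$. The fourth row gives $f_2=0$. The first and third rows then give $f_1=\alpha_1e^{-20t}$ and $f_3=\alpha_3e^{-2t}$, and the second gives
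\[
 (28-z_t)\alpha_1=-10\alpha_3e^{18t}.
\]
By analyticity this holds for all $t\ge0$. Since the orbit is bounded, $\alpha_3=0$. If $\alpha_1\ne0$, then $z_t\equiv28$. In that case $\dot x_2=-x_2$ and $x_1x_2=28b$, so $x_1$ is unbounded, which is impossible. Hence $f=0$.

The quadratic form $f(0)\mapsto\int_0^1f_4^2\,dt$ is therefore positive definite. It depends continuously on $x$, so $|f(0)|\le C\|f_4\|_\infty$ uniformly on $\mathcal K$, where the norm is taken on $[0,1]$.

Now let $\Delta(t)=q(\Phi_t(x))-q(\Phi_t(x'))$. By \eqref{eq:q}, $\dot\Delta=\mathsf L(z_t)\Delta+O(|\Delta_4|)$. Thus $\Delta$ differs by $O(\|\Delta_4\|_\infty)$ from the solution $f$ with $f(0)=\Delta(0)$, and $|\Delta(0)|\le C\|\Delta_4\|_\infty$. The same equation gives $\|\dot\Delta\|_\infty\le C|\Delta(0)|$. Comparing $\Delta_4$ with its averages over intervals of length $1/m$, we obtain
\[
 \|\Delta_4\|_\infty\le2m|G(x)-G(x')|+Cm^{-1}|\Delta(0)|.
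\]
For large $m$ the last term can be absorbed.
\end{proof}

We also need to pass from $q$ back to the state. The matrix $ww^\top-w'w'^\top$ is the symmetric part of $(w-w')(w+w')^\top$, so $|w-w'||w+w'|\le C|q(x)-q(x')|$. The larger of the two factors is at least $|w|$. Consequently,
\begin{equation}\label{eq:lift}
 \min_\pm|w\pm w'|\le C\min\Big\{|q(x)-q(x')|^{1/2},\ \frac{|q(x)-q(x')|}{|w|}\Big\}.
\end{equation}

\subsection{The window estimator}
For $t\ge0$, let $\tilde x_t$ be a measurably chosen minimizer of
\[
 \mathcal K\ni x\longmapsto\big|G(x)-(Y_{t+j/m}-Y_t)_{j=1}^m\big|.
\]
It is available at time $t+1$. Put
\[
 N_t=\sup_{0\le s\le1}\big(|V_{t+s}-V_t|+|W_{t+s}-W_t|\big).
\]
If $X_t\in\mathcal K$ and $\epsilon N_t\le c$, then by \eqref{eq:close} the data differ from $G(X_t)$ by at most $C\delta N_t$. Minimality and Lemma~\ref{lem:observability} give
\begin{equation}\label{eq:window}
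 |q(\tilde x_t)-q(X_t)|\le C\delta N_t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
It suffices to exhibit one estimator. On the event just described, \eqref{eq:close}, \eqref{eq:q} and \eqref{eq:window} give $|q(\Phi_1(\tilde x_t))-q(X_{t+1})|\le C\delta N_t$. The complementary event has probability at most $C\epsilon^4$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, it contributes at most $C\epsilon^2$ to the mean-square error. For times $t\le1$, the same argument applies to the estimator $q(\Phi_t(x_0))$.
\end{proof}

\section{Passages of the noisy flow near the origin}
\subsection{Local coordinates and the passage estimates}
The eigenvalues of $\partial a(0)$ are $\lambda$, $-\lambda_s$ and $-b$, where
\[
 \lambda=\tfrac12(\sqrt{1201}-11)\approx11.83,\qquad\lambda_s=\lambda+11.
\]
They are nonresonant. Indeed, if $n_1\lambda-n_2\lambda_s-n_3b$ is an eigenvalue for integers $n_i\ge0$, its irrational part determines $n_1-n_2$, and its rational part then forces $n_1+n_2+n_3=1$. By the theorem of \citet{sternberg}, the flow is linearized near $0$ by a smooth map $h$ tangent to the identity. Replacing $h$ by $(h+ShS)/2$ makes it commute with $S$. We thus have smooth coordinates $(u,v,\zeta)$ in which
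\[
 \Phi_t=e^{tA},\qquad A=\operatorname{diag}(\lambda,-\lambda_s,-b),\qquad S(u,v,\zeta)=(-u,-v,\zeta).
\]
Let $\B_\rho=\{|u|,|v|,|\zeta|\le\rho\}$. After scaling, the chart contains $\B_5$, and $\B_5$ may be taken as small a neighborhood of the origin as we wish.

Fix $r=e^{-25}$, so that $2re^{\lambda_s}<1/4$. The attractor meets the $z$-axis only at $0$, since all other orbits on that axis are unbounded backward in time. We may therefore choose $U$ in Proposition~\ref{prop:tucker} so small that it lies in the basin of $\Lambda$ and
\begin{equation}\label{eq:U}
 |w|\ge c\ \text{ on }U\setminus\B_{r/2},\qquad
 |a\times e|\ge c\ \text{ on }U_*:=U\setminus\inte\B_{1/2}.
\end{equation}
We take $\mathcal K\supset U$. The set $\bigcup_{1\le t\le2}\Phi_t(U)$ is a compact subset of $\inte U$. By \eqref{eq:close}, a solution starting in $U$ thus lies in $U$ at all times $t\ge1$, as long as the increments of $\epsilon V$ over intervals of length at most two stay below a small constant. We call this the \emph{trapping property}. It implies that, for $x_0$ in a compact subset of the basin, there is $t_0$ with
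\begin{equation}\label{eq:trap}
 P(X_t\notin U\text{ for some }t\in[t_0,T])\le C(1+T)e^{-c/\epsilon^2},
\end{equation}
and $t_0=1$ will do for $x_0\in U$. Define
\[
 \mathcal S_\eta=\{x\in\B_1\setminus\B_{r/2}:|u(x)|\le\eta\},\qquad
 \mathcal W_T=\{x\in U:\Phi_T(x)\in\B_1,\ u(\Phi_T(x))=0\}.
\]
The sets $\mathcal W_T$ are compact pieces of $W^s(0)$ that increase with $T$. The rest of this section proves the following estimates.

\begin{proposition}\label{prop:passages}
Let $\epsilon$ be small.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For compact $K\subset\inte U_*$, all $\eta\ge0$ and all $T\le1/\epsilon$,
\[
 \int_K\sum_{k=0}^{\lfloor T\rfloor}P_x(X_k\in\mathcal S_\eta)\,dx\le C_K(1+T)(\eta+\epsilon).
\]
\item There is a constant $T_3$ such that, for $x\in U$ and $\log^3(1/\epsilon)\le T\le1/\epsilon$,
\[
 P_x\big(\dist(X_t,\mathcal W_{T_3})\le\epsilon\text{ for some }t\le T\big)\ge c\,\epsilon T,\qquad
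 E_x\int_0^T|w_t|^2\,dt\ge cT.
\]
\end{enumerate}
\end{proposition}

\subsection{Transverse length and standard curves}
For a vector $\xi$ based at $x\in U$, put $|\xi|^\perp=|\det(\xi,a(x),e(x))|$. The flow preserves both the vector field $a$ and the line field, so (L1) gives
\begin{equation}\label{eq:J}
 |\partial\Phi_t(x)\xi|^\perp=J_t(x)|\xi|^\perp,\qquad
 J_t(x):=\frac{e^{-41t/3}}{|\partial\Phi_t(x)e(x)|}\ge ce^{\theta t}.
\end{equation}
For $x\in U_*$, let $n(x)$ be a unit vector orthogonal to $a(x)$ and $e(x)$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item There is $C_0$ such that, whenever $t\ge0$ and $x,\Phi_t(x)\in U_*$,
\[
 \dist\big(\partial\Phi_t(x)\xi,\ \R\,a(\Phi_t(x))\big)\le C_0\big(J_t(x)|\xi|^\perp+|\xi|\big).
\]
\item For each $\alpha>0$ there is $\alpha'>0$ with the following property. If $y\in U\cap\B_3$, $|u(y)|\le\alpha'$ and $|\xi|^\perp\ge\alpha|\xi|>0$ at $y$, then $|\zeta(y)|\ge\alpha'$ and $|\partial u(y)\xi|\ge\alpha'|\xi|$.
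\end{enumerate}
\end{lemma}
\begin{proof}
(1) By \eqref{eq:U}, $\xi=\xi_1n+\xi_2a+\xi_3e$ with $|\xi_1|\le C|\xi|^\perp$ and $|\xi_3|\le C|\xi|$. The second term is mapped into $\R a$ and the third stays bounded by $C|\xi|$. By (L2), the image of the plane spanned by $n$ and $a$ makes an angle with $e$ that is bounded below. The component of $\partial\Phi_tn$ orthogonal to $a$ lies in this plane, so its length is at most $C|\partial\Phi_tn|^\perp\le CJ_t(x)$.

(2) First let $u(y)=0$, so that the forward orbit stays in the chart. By \eqref{eq:J}, the image of the bivector $\xi\wedge a(y)$ is unbounded. Its three components grow at the rates $\lambda-b$, $\lambda-\lambda_s$ and $-\lambda_s-b$, of which only the first is positive. The corresponding component $-b\,\zeta(y)\,\partial u(y)\xi$ is thus nonzero. The claim follows because the pairs $(y,\xi)$ with $y\in U\cap\B_3$, $|\xi|=1$ and $|\xi|^\perp\ge\alpha$ form a compact set.
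\end{proof}

By (L1), $e(0)$ is parallel to the coordinate vector $\partial_v$. Hence $|\partial_\zeta|^\perp>0$ at $(u,0,0)$ for small $u\ne0$, and by \eqref{eq:J} also at $(\pm3,0,0)$. Fix $c_*>0$ such that
\begin{equation}\label{eq:cstar}
 c_*\le\frac1{8C_0},\qquad |n|^\perp\ge2c_*\text{ on }U_*,\qquad
 |\partial_\zeta|^\perp\ge2c_*|\partial_\zeta|\text{ at }(\pm3,0,0).
\end{equation}
Let $\ell_0\le1$ be a small constant, to be fixed in Lemma~\ref{lem:step}. A $C^2$ curve $\gamma:[0,1]\to U_*$ has \emph{size} $|\gamma|=\min|\gamma'|$. We call it \emph{standard} if $|\gamma|>0$ and, everywhere on $[0,1]$,
\[
 |\gamma'|^\perp\ge c_*|\gamma'|,\qquad|\gamma''|\le|\gamma|,\qquad|\gamma'|\le\ell_0.
\]
The first inequality is the \emph{slope condition}. The second implies $|\gamma'|\le2|\gamma|$. The restriction of a standard curve to an interval $I$, reparametrized affinely by $[0,1]$, is standard and has size at least $|I||\gamma|$. By \eqref{eq:cstar}, the uniform law on a small cube in $U_*$, with one edge parallel to $n$ at its center, is a mixture of uniform laws on standard segments.

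\begin{lemma}\label{lem:curves}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For each $T$, each standard curve $\gamma$ and each $\eta>0$, the set of $s$ with $\Phi_T(\gamma(s))\in\B_2$ and $|u(\Phi_T(\gamma(s)))|\le\eta$ has measure at most $C_T\eta/|\gamma|$.
\item For each $\ell>0$ there is $T$ such that every standard curve of size at least $\ell$ meets $\mathcal W_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We may assume that $\eta$ is small. The curve $\Phi_T\circ\gamma$ has speed comparable to $|\gamma|$, and its tangent satisfies $|\xi|^\perp\ge\alpha|\xi|$ with $\alpha$ depending only on $T$. Divide $[0,1]$ into a bounded number of intervals whose images have small diameter. On each interval that meets the set in question, Lemma~\ref{lem:linear}(2) gives $|(u\circ\Phi_T\circ\gamma)'|\ge c|\gamma|$. This proves the bound.

(2) Otherwise there are standard curves $\gamma_j$ of size at least $\ell$ that miss $\mathcal W_j$. A subsequence converges in $C^1$ to a curve $\gamma$ with $|\gamma'|^\perp>0$. Near $(t,s)=(1,1/2)$, the surface $\Phi_t(\gamma(s))$ lies in $\inte U$ and is transverse to the line field. By (L4) and Peano's theorem, a short integral curve of the line field joins this surface to a point of $W^s(0)$. The flow contracts that curve by (L1). Hence $\gamma(s_*)\in W^s(0)$ for some $s_*\in(0,1)$.

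For large $T$, the point $\Phi_T(\gamma(s_*))$ lies in $\inte\B_1\cap\{u=0\}$. By Lemma~\ref{lem:linear}(2), $u\circ\Phi_T\circ\gamma$ changes sign at $s_*$. So $\gamma_j$ meets $\mathcal W_T$ for all large $j$ in the subsequence, a contradiction.
\end{proof}

\subsection{One step of the noisy flow}
The next lemma is the main technical step. It carries the uniform law on a standard curve to a mixture of such laws, and shows that short curves grow.

\begin{lemma}\label{lem:step}
There are $\ell_0,T_2,C$ such that the following holds for small $\epsilon$. Let $\gamma$ be standard and let $s$ be uniform on $[0,1]$. One can construct a solution of \eqref{eq:X} started at $\gamma(s)$ and run up to a stopping time $\tau$, together with a $\sigma$-field $\mathcal H$ and an event in $\mathcal H$ on which the step is called abandoned. Outside this event, $\tau\ge1$ and $X_\tau=\gamma^+(s^+)$, where $\gamma^+$ is an $\mathcal H$-measurable standard curve and $s^+$ is uniform given $\mathcal H$. Moreover:
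\begin{enumerate}[label=\textup{(\roman*)}]
\item $E[\,|\gamma^+|^{-1};\text{ not abandoned}\,]\le\frac14|\gamma|^{-1}+C$;
\item the step is abandoned with probability at most $C\epsilon^3/|\gamma|$;
\item $\tau\le d$ for an $\mathcal H$-measurable $d$ with $d\le C\log(1/\epsilon)$ and $Ed\le C/|\gamma|$;
\item if the step is not abandoned, then $X_t\notin\mathcal S_{r/2}$ for $T_2\le t\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose, in this order, a large time $T_0$, a small $\eta_0$, a small $\ell_0$, and finally $\epsilon$ small. The step uses one or two Wiener processes $\beta$, independent of each other and of $s$. It is abandoned as soon as one of them has $|\epsilon\beta|\ge\epsilon^{0.9}$. Over times $O(\log(1/\epsilon))$ this has probability less than $\epsilon^3$. We let $\mathcal H$ be generated by these processes and by the element containing $s$ of the partition of $[0,1]$ constructed below. The values of $s$ for which the step is abandoned form one element.

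\emph{Subdivision.} Suppose that the end point is $\Gamma(s)$ for $s$ in an interval $I$, where $\Gamma:I\to U_*$ satisfies the slope condition and
\begin{equation}\label{eq:sub}
 \kappa\le|\Gamma'|\le L\kappa,\qquad|\Gamma''|\le L\kappa/|I|.
\end{equation}
Cut $I$ into $j=\lceil L+L\kappa|I|/\ell_0\rceil$ equal parts and reparametrize each by $[0,1]$. Each part is a standard curve of size at least $\kappa|I|/j$. We take $\gamma^+$ to be the part containing $s$, and $s^+$ to be the new parameter. The contribution of $I$ to the expectation in (i), given the Wiener processes, is at most
\begin{equation}\label{eq:cost}
 \frac j\kappa\le\frac{L+1}\kappa+\frac{L|I|}{\ell_0}.
\end{equation}

\emph{Brownian scaling.} For a smooth positive function $T(x)$, put $R(x)=\Phi_{T(x)}(x)$. Let $R^\epsilon(x)=\chi_1$, where
\[
 d\chi_t=T(x)a(\chi_t)\,dt+\epsilon\sqrt{T(x)}\,d\beta_t,\qquad\chi_0=x.
\]
For each $x$ this is the signal run for time $T(x)$, written in rescaled time. The process $\chi-\epsilon\sqrt{T(x)}\beta$ solves an ordinary differential equation. Its coefficients, with their derivatives in the state and in $x$, are within $O(\epsilon^{0.9})$ of the noiseless ones. Hence
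\begin{equation}\label{eq:C2}
 \|R^\epsilon-R\|_{C^2}\le C\epsilon^{0.9},
\end{equation}
where $C$ depends on bounds for $T$, $1/T$ and the derivatives of $T$.

\emph{Regular steps.} Let $y=\Phi_{T_0}(\gamma(0))$. Suppose that $y\notin\B_1$, or that $y\in\B_1$ and $|u(y)|\ge\eta_0$. Then the orbit of $\gamma(0)$ reaches a point $y_*\notin\inte\B_1$ at some time between $T_0$ and $T_1=T_0+\lambda^{-1}\log(1/\eta_0)$; we take the first such time. For $x$ near $\gamma(0)$, let $T(x)$ be the nearby time at which the orbit of $x$ meets the plane through $y_*$ orthogonal to $a(y_*)$. The step ends at $\Gamma(s)=R^\epsilon(\gamma(s))$.

The vector $\partial R\,\xi$ equals $\partial\Phi_{T(x)}\xi$ modulo $a$, and is almost orthogonal to $a$ when $\ell_0$ is small. With $J=J_{T(x)}(x)$, \eqref{eq:J} and Lemma~\ref{lem:linear}(1) give
\[
 |\partial R\,\xi|^\perp=J|\xi|^\perp,\qquad
 |\partial R\,\xi|\le2C_0(J|\xi|^\perp+|\xi|).
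\]
Take $T_0$ so large that $J\ge\max\{1,1/c_*\}$. Then $R\circ\gamma$ satisfies the slope condition with constant $1/(4C_0)\ge2c_*$. Its speed is comparable to $J|\gamma|$, and $\|\partial R\|\le CJ$, with constants independent of $T_0$ and $\eta_0$.

If $\ell_0$ is small in terms of $T_1$, then $J$ varies by at most a factor two along $\gamma$, and $|\partial^2R[\gamma',\gamma']|\le|\gamma|$. Thus $|(R\circ\gamma)''|\le CJ|\gamma|$. By \eqref{eq:C2} and the trapping property, $\Gamma$ lies in $U_*$, satisfies the slope condition, and satisfies \eqref{eq:sub} on $[0,1]$ with $\kappa\ge ce^{\theta T_0}|\gamma|$. The constants $c$ and $L$ do not depend on $T_0$. So \eqref{eq:cost} proves (i) once $T_0$ is large. The other assertions hold because $\tau\le T_1+1$.

\emph{Singular steps.} Suppose now that $y\in\B_1$ and $|u(y)|<\eta_0$. Until \eqref{eq:cost} is applied, constants may depend on $T_0$ but not on $\eta_0$ or $\ell_0$. Run \eqref{eq:X} from $\gamma(s)$ with noise $\beta$, and let $g_t(s)=(u_t,v_t,\zeta_t)$ be the coordinates of $X_{T_0+t}-\epsilon\beta_{T_0+t}$. Primes denote derivatives in $s$. Lemma~\ref{lem:linear}(2) and \eqref{eq:C2} give
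\[
 g_0\in\B_{3/2},\quad|u_0|\le2\eta_0,\quad|\zeta_0|\ge c,\quad|u_0'|\ge c|\gamma|,\quad|g_0'|+|g_0''|\le C|\gamma|.
\]
On $\B_4$ we have $\dot g=Ag+f(t,g)$ with $\|f(t,\cdot)\|_{C^2}\le C\epsilon^{0.9}$. We cut $f$ off outside $\B_3$, so that $g_t(s)$ is defined for all $s$.

Put $t_\epsilon=3\lambda^{-1}\log(1/\epsilon)$, $p=e^{\lambda t}|\gamma|$ and $\rho=e^{-bt}$. For $t\le t_\epsilon$, variation of constants and Gronwall's inequality yield
\begin{equation}\label{eq:passage}
\begin{aligned}
 (v_t,\zeta_t)&=(e^{-\lambda_st}v_0,\ \rho\,\zeta_0)+O(\epsilon^{0.8}),\\
 g_t'&=e^{tA}g_0'+O(\epsilon^{0.8}p),\\
 g_t''&=e^{tA}g_0''+O(\epsilon^{0.8}(p+p^2)).
\end{aligned}
\end{equation}
Since $3b/\lambda<0.7$, we have $\epsilon^{0.8}\le\epsilon^{0.1}\rho$ throughout.

Let $t_1=\lambda^{-1}\log(3/2)$. Stop at the first multiple $t$ of $t_1$ at which $|u_t(s)|\ge1$, and abandon the step if this has not happened by $t_\epsilon$. Up to this time the path stays in $\B_2$, so the cutoff has no effect. Moreover $t\ge\lambda^{-1}\log(1/(3\eta_0))$. By \eqref{eq:passage}, $u_t$ is monotone in $s$ with $|u_t'|\asymp p$. Hence the values of $s$ not stopped before $t$ form an interval of length at most $C\min\{1,1/p\}$. Those stopped at $t$ form at most two subintervals $I$ of it. This proves (ii). It also proves (iii), since the rest of the step takes less than one unit of time.

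On each $I$, finish the step by applying $R^\epsilon$ with a new Wiener process and $T(x)=\lambda^{-1}\log(3/|u(x)|)$. In coordinates, the map from $g_t$ to the end point is within $O(\epsilon^{0.9})$ in $C^2$ of
\[
 (u,v,\zeta)\longmapsto\big(\pm3,\ v\,|u/3|^{\lambda_s/\lambda},\ \zeta\,|u/3|^{b/\lambda}\big),\qquad1\le|u|\le2.
\]
Let $o(1)$ denote a quantity that tends to zero with $\eta_0$ and $\epsilon$. From \eqref{eq:passage},
\begin{gather*}
 |\zeta_t|\asymp\rho,\qquad v_t=o(\rho),\qquad|u_t'|\asymp p,\qquad|v_t'|+|\zeta_t'|=o(\rho p),\\
 |u_t''|\le C(p+p^2),\qquad|v_t''|+|\zeta_t''|\le C\rho(p+p^2).
\end{gather*}
By the chain rule, the $\zeta$-component of $\Gamma'$ is comparable to $\rho p$, its other components are $o(\rho p)$, and $|\Gamma''|\le C\rho p(1+p)\le C\rho p/|I|$. Also $\Gamma=(\pm3,0,0)+o(1)$. Hence $\Gamma$ lies in $U_*$ by the trapping property, and it satisfies the slope condition by \eqref{eq:cstar}. It satisfies \eqref{eq:sub} with $\kappa=ce^{(\lambda-b)t}|\gamma|$ and $L$ independent of $\eta_0$.

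Summing \eqref{eq:cost} over the stopping times $t$ gives at most
\[
 C\eta_0^{1-b/\lambda}|\gamma|^{-1}+L/\ell_0.
\]
This proves (i) for small $\eta_0$. Finally, after a bounded time the coordinates $v$ and $\zeta$ of the signal stay below $r/2$ in absolute value until the end of the step. This proves (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:passages}}
We iterate Lemma~\ref{lem:step} with new Wiener processes, and continue with an independent one if the construction ends. The concatenated path has the law of the signal. As long as the construction is active, we obtain stopping times $\tau_n$, increasing $\sigma$-fields $\mathcal H_n$ and standard curves $\gamma_n$ such that $X_{\tau_n}=\gamma_n(s_n)$, with $s_n$ uniform given $\mathcal H_n$. Given $\mathcal H_n$ and $s_n$, the future path is the signal started at $X_{\tau_n}$.

Before each step we also allow the removal of one $\mathcal H_n$-measurable interval from $[0,1]$. The construction ends if $s_n$ lies in that interval. Otherwise $\gamma_n$ is restricted to the remaining piece that contains $s_n$, which at most doubles the expected inverse size. With or without removals, Lemma~\ref{lem:step}(i) therefore gives
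\begin{equation}\label{eq:growth}
 Z_n:=E\big[|\gamma_n|^{-1};\text{ active at step }n\big]\le2^{-n}Z_0+C.
\end{equation}

\paragraph{The upper bound}
We make no removals. Covering $K$ by finitely many small cubes, we may start from the uniform law on a standard segment of fixed size. Then $Z_n\le C$ for all $n$. We may assume $\eta<r/2$.

Only steps $n\le T$ meet $[0,T]$. The probability that one of them is abandoned is at most $C\epsilon^3(1+T)\le C\epsilon^2$, which contributes $C\epsilon^2(1+T)$ to the sum. By Lemma~\ref{lem:step}(iv), a completed step contains at most $T_2+1$ integer times with $X_k\in\mathcal S_\eta$. It contains none unless $X$ visits $\mathcal S_\eta$ during $[\tau_n,\tau_n+T_2]$.

Let $N=\sup_{t\le T_2}|V_{\tau_n+t}-V_{\tau_n}|$, which is independent of $\mathcal H_n$ and $s_n$. If $\eta+\epsilon N$ is small, such a visit and \eqref{eq:close} imply
\[
 \Phi_{T_2}(\gamma_n(s_n))\in\B_2,\qquad|u(\Phi_{T_2}(\gamma_n(s_n)))|\le C(\eta+\epsilon N).
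\]
By Lemma~\ref{lem:curves}(1), the probability of a visit given $\mathcal H_n$ and $N$ is at most $C(\eta+\epsilon N)/|\gamma_n|$. This bound is trivial if $\eta+\epsilon N$ is not small. Taking expectations and summing over $n\le T$ proves (1).

\paragraph{The lower bounds}
We first reduce to a standard segment of size $\epsilon$. On $\B_1$ we have $|\nabla u|\ge c$ and
\[
 \mathcal Lu^2=2\lambda u^2+\epsilon^2(|\nabla u|^2+u\Delta u)\ge\lambda u^2+c\epsilon^2.
\]
For a large constant $C_1$, it follows that
\[
 \mathcal L\log(u^2+C_1\epsilon^2)\ge\frac{(\lambda-C/C_1)u^2+c\epsilon^2}{u^2+C_1\epsilon^2}\ge c.
\]
The mean exit time from $\inte\B_1$ is thus $O(\log(1/\epsilon))$. Together with \eqref{eq:trap}, this shows that the signal reaches $U\setminus\inte\B_1$ before time $T/4$ with probability at least $1/2$.

Fix a small $t_2>0$ such that $\Phi_{t_2}$ maps that set into $\inte U_*$. Starting from a point $y$ of the set, the process $(X_t-\Phi_t(y))/\epsilon$ has identity diffusion matrix and a drift that is bounded on the ball of radius two, uniformly in $y$ and $\epsilon$. Its density at time $t_2$ is therefore bounded below on the unit ball \citep{aronson}. So the law of $X_{t_2}$ dominates a fixed multiple of the uniform law on a suitably oriented cube of side $\epsilon$ in $U_*$. By the strong Markov property, it suffices to prove both bounds on $[0,T/2]$ when $X_0$ is uniform on a standard segment of size $\epsilon$.

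By \eqref{eq:growth}, $Z_n\le C_2$ for $n\ge n_0=\lceil\log_2(1/\epsilon)\rceil$, where $C_2$ does not depend on the removals. Put $\ell=1/(8C_2)$, and let $T_3$ be given by Lemma~\ref{lem:curves}(2). Whenever $|\gamma_n|\ge\ell$, remove an interval of length $\epsilon$ containing the first parameter at which $\gamma_n$ meets $\mathcal W_{T_3}$. Call it a \emph{success} if $s_n$ lies in this interval. Since $|\gamma_n'|\le1$, a success implies $\dist(X_{\tau_n},\mathcal W_{T_3})\le\epsilon$.

Let $n_1=\lfloor c_1T\rfloor$, where $c_1$ is a small constant. Let $\bar\tau_n\ge\tau_n$ be the sum of the bounds $d$ of Lemma~\ref{lem:step}(iii) over the steps performed before step $n$. For $n_0\le n\le n_1$, each of the following events has probability at most $1/8$.
\begin{itemize}
\item The construction has ended before step $n$. Its probability is at most $\epsilon n_1+C\epsilon^2$.
\item $\bar\tau_n>T/4$. Indeed, $E\bar\tau_n\le C\log^2(1/\epsilon)+Cn_1$.
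\item The construction is active and $|\gamma_n|<\ell$. Its probability is at most $\ell Z_n$.
\end{itemize}
These events belong to $\mathcal H_n$. Hence a success at step $n$, with $\tau_n\le T/4$, has probability at least $\epsilon/2$. Successes at different steps are disjoint, and $n_1-n_0\ge cT$. This proves the first bound in (2).

For the same $n$, with probability at least $1/2$ the construction is active and $\tau_n\le T/4$. Then $X_{\tau_n}\in U_*$, so by \eqref{eq:U} and \eqref{eq:close} the conditional mean of $\int_{\tau_n}^{\tau_n+1}|w_t|^2dt$ is at least $c$. These time intervals do not overlap, and summing over $n$ proves the second bound.\qed

\section{Tracking the sign}
\subsection{A recursive estimator}
Away from the origin, the window estimator locates the state up to the choice between two well separated points, and a forecast makes that choice. Near the origin it loses resolution, as \eqref{eq:lift} shows. There we rely on the forecast alone.

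\begin{paperbox}
\textbf{Sign-tracking algorithm}\par\smallskip
Set $\hat x_0=x_0$. For $k=1,2,\ldots$, perform the following operations at time $k+1$.

\smallskip
\textbf{1. Forecast and window estimate.} Compute $f_k=\Phi_1(\hat x_{k-1})$ and $\tilde x_k$.

\smallskip
\textbf{2. Update.} If $\tilde x_k\in\B_r$, set $\hat x_k=f_k$. Otherwise, let $\hat x_k$ be whichever of $\tilde x_k$ and $S\tilde x_k$ is closer to $f_k$.

\smallskip
The estimate is $\widehat X_t=\Phi_{t-k}(\hat x_k)$ for $k+1\le t<k+2$, and $\widehat X_t=\Phi_t(x_0)$ for $t<2$.
\end{paperbox}

The algorithm stores a point of $\R^3$ and $m$ observation increments, and it performs one three-dimensional minimization per unit time. Its estimates stay in $\mathcal K$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $O$ be the union of the sets $\inte U_*$ over all admissible choices of the chart and of $U$. Since the chart can be arbitrarily small, $O\supset\Lambda\setminus\{0\}$. By a finite covering, it suffices to bound the error of $\widehat X_t$ for compact $K\subset\inte U_*$.

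By \eqref{eq:tail}, we may assume that $\delta$ is small and $t\le1/\delta$. We work on the event that $N_k\le\delta^{-0.1}$ for all integers $k\le t$. Its complement contributes at most $C\delta$ to the mean-square error. On this event $X_k\in U$ for all $k\le t$, by the trapping property.

Call $k$ an \emph{anchor} if $k=0$ or $\tilde x_k\notin\B_r$. By \eqref{eq:window} and \eqref{eq:lift}, we have $X_k\in\B_{2r}$ if $k$ is not an anchor, and $X_k\notin\B_{r/2}$ if it is. At an anchor $k\ge1$, \eqref{eq:U} shows that $|X_k-SX_k|\ge c$ and that one of $\tilde x_k,S\tilde x_k$ is within $C\delta N_k$ of $X_k$. We call the anchor \emph{correct} if the algorithm selects that point. This happens whenever $|f_k-X_k|$ is below a fixed small constant. The anchor $0$ is correct by definition. Put
\[
 \bar N_k=\sum_{i\ge k}e^{-\lambda(i-k)}N_i,\qquad
 \omega_k=\mathbf 1_{\B_1\setminus\B_{r/2}}(X_k)\,\min\Big\{1,\frac{\delta\bar N_k}{|u(X_k)|}\Big\}.
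\]
We claim that
\begin{equation}\label{eq:track}
 |\hat x_j-X_j|\le C\Big(\delta^{0.9}+\max_{k\le t}\omega_k\Big),\qquad j\le t.
\end{equation}
This is trivial unless all $\omega_k$ are below a small constant, which we now assume. We argue by induction over the anchors.

Let $k$ be a correct anchor. If $k+1$ is an anchor, it is correct, because $|f_{k+1}-X_{k+1}|\le C\delta^{0.9}$. Otherwise, let $j>k$ be any integer up to and including the next anchor, with $j\le t$. Every time in $[k,j]$ is within one unit of an integer that is not an anchor. By the choice of $r$, the signal stays in $\B_{1/2}$ during $[k,j]$. In the linearizing coordinates, $X_{i+1}=e^AX_i+O(\epsilon N_i)$ for $k\le i<j$. Therefore
\[
 |X_j-e^{(j-k)A}X_k|+|X_j-e^{(j-k)A}\hat x_k|
 \le C\delta e^{\lambda(j-k)}\bar N_k
 =C\omega_k\,e^{\lambda(j-k)}|u(X_k)|.
\]
Since $\omega_k$ is small, the $u$-component of the first term gives $e^{\lambda(j-k)}|u(X_k)|\le2|u(X_j)|\le1$. The second term is thus at most $C\omega_k$. So the forecast stays in the chart and $|f_j-X_j|\le C\omega_k$. In particular, the next anchor is correct. This proves \eqref{eq:track}.

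The variable $\bar N_k$ is independent of $X_k$. Its law does not depend on $k$ or $x_0$, and its mean is finite. Conditioning on its value and using Proposition~\ref{prop:passages}(1), we obtain
\[
 \int_K\sum_{k\le t}E_x\omega_k^2\,dx
 \le\int_0^1C(1+t)\Big(\frac{\delta E\bar N_0}{\sqrt y}+\epsilon\Big)dy\le C\delta(1+t).
\]
By \eqref{eq:close} and \eqref{eq:track}, $|\widehat X_t-X_t|^2\le C\delta^{1.8}+C\sum_{k\le t}\omega_k^2$. The theorem follows.\qed

\section{Loss of the sign}
\subsection{A reflection that the observation cannot detect}
Let $\mu_t^x$ be the law of the pair $(z_{[0,t]},w_t)$ when $X_0=x$, and let $\iota$ change the sign of the second entry. Put
\[
 D_t(x)=\tv(\mu_t^x,\iota\mu_t^x).
\]
Then $1-D_t(x)$ is the mass of $\mu_t^x\wedge\iota\mu_t^x$, which is the largest $\iota$-invariant measure dominated by $\mu_t^x$. The observation is a function of $z_{[0,t]}$ and of independent noise. Hence, for every $\sigma\ge0$,
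\begin{equation}\label{eq:processing}
 E_x\,\tv(\pi_t,S\pi_t)\le D_t(x).
\end{equation}

\begin{lemma}\label{lem:reflection}
Fix $T$ and put $t_*=2+\lambda_s^{-1}\log(1/\epsilon)$. There is $c>0$ such that $D_{t_*}(x)\le1-c$ whenever $\dist(x,\mathcal W_T)\le\epsilon$.
\end{lemma}
\begin{proof}
Let $\bar X_t=(\bar w_t,\bar z_t)$ be the deterministic orbit of a point of $\mathcal W_T$ within distance $\epsilon$ of $x$. In the chart, $w$ is an odd function of $(u,v)$, so $|w|\le C|v|$ on $\{u=0\}$. Consequently,
\[
 |\bar X_t|\le Ce^{-bt},\qquad|\bar w_t|\le Ce^{-\lambda_st}.
\]
Let $\xi=X-\bar X$. The quadratic part of $a$ conserves energy, so $\xi\cdot(a(X)-a(\bar X))=\xi\cdot\partial a(\bar X)\xi$. The symmetric part of $\partial a(0)$ has largest eigenvalue $(\sqrt{1525}-11)/2<15$, and $|\bar X_t|$ is integrable. It\^o's formula and Gronwall's inequality give
\begin{equation}\label{eq:deviation}
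 E|\xi_t|^2\le C\epsilon^2e^{30t}.
\end{equation}

Define the deterministic path
\[
 \psi_t=\min\{1,t_*-t\}\,\bar w_t+(1-t)_+(w_0-\bar w_0),\qquad0\le t\le t_*.
\]
It satisfies $\psi_0=w_0$, $\psi_{t_*}=0$, $|\psi_t|\le Ce^{-\lambda_st}$ and $|\psi_t-\bar w_t|\le C\epsilon$. Moreover, $\dot\psi-M(\bar z)\psi$ is $O(\epsilon)$ and vanishes outside $[0,1]\cup[t_*-1,t_*]$. Reflect $w$ about this path by setting
\[
 X_t^*=(2\psi_t-w_t,\ z_t).
\]
Then $X^*$ has the same initial point and the same third component as $X$, while $X^*_{t_*}=SX_{t_*}$. A direct computation gives $dX^*=(a(X^*)+F)\,dt+\epsilon\,d(SV)$, where
\[
 F=2\begin{pmatrix}
 \dot\psi-M(\bar z)\psi+(M(\bar z)-M(z))\psi\\
 \psi_1(w-\psi)_2+\psi_2(w-\psi)_1
 \end{pmatrix}.
\]
Since $2\lambda_s>45$, \eqref{eq:deviation} yields
\[
 E\int_0^{t_*}|F_t|^2dt\le C\epsilon^2+C\int_0^\infty e^{-2\lambda_st}\big(E|\xi_t|^2+\epsilon^2\big)dt\le C\epsilon^2.
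\]
By Girsanov's theorem, the relative entropy of the law of $X^*$ with respect to that of $X$ is at most $(2\epsilon^2)^{-1}E\int_0^{t_*}|F_t|^2dt\le C$. The same bound holds for $\iota\mu_{t_*}^x$ with respect to $\mu_{t_*}^x$. The inequality of \citet{bh} now gives $1-D_{t_*}(x)\ge\frac12e^{-C}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two properties of $\iota$-invariant measures. First, continuing such a measure by the transition kernel of the signal preserves invariance, because the dynamics commutes with $S$. In particular, $D_t(x)$ is nonincreasing in $t$. Second, attaching a fixed past of $z$ in front of an invariant measure preserves invariance, because $\iota$ acts only on the final value of $w$.

Apply the second property at the first time when $\dist(X_t,\mathcal W_{T_3})\le\epsilon$. The strong Markov property, Proposition~\ref{prop:passages}(2) and Lemma~\ref{lem:reflection} give
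\begin{equation}\label{eq:block}
 1-D_{T'+t_*}(x)\ge c\,\epsilon T',\qquad x\in U,\quad\log^3(1/\epsilon)\le T'\le1/\epsilon.
\end{equation}
In particular, $D_{2/\epsilon}\le1-c$ on $U$. Split $\mu_t^{x_0}$ into its largest invariant part and a remainder of mass $D_t(x_0)$. Applying the first property to the former and the second to the latter, we find
\[
 D_{t+2/\epsilon}(x_0)\le(1-c)D_t(x_0)+P(X_t\notin U).
\]
We iterate this from $t_0$ up to time $\epsilon^{-3}$, using \eqref{eq:trap}, and use monotonicity for later times. Together with \eqref{eq:processing}, this proves \eqref{eq:symmetrize}.

Next, let $\nu\le\mu_t^{x_0}$ be invariant, and let $\varphi=E[w_t|z_{[0,t]}]$. Since $\int w\cdot\varphi\,d\nu=0$,
\begin{equation}\label{eq:variance}
 \mathcal E_t(x_0)\ge E|w_t-\varphi|^2\ge\int|w-\varphi|^2d\nu\ge\int|w|^2d\nu.
\end{equation}
Put $T'=\frac14\min\{T,1/\epsilon\}$. For small $\epsilon$ we have $T'\ge\log^3(1/\epsilon)\ge t_0+t_*$. By \eqref{eq:trap} and \eqref{eq:block}, $\mu_{2T'}^{x_0}$ dominates an invariant measure of mass at least $c\epsilon T'$. Let $\nu_t$, $t\ge2T'$, be its continuation. If $T\le e^{c/\epsilon^2}$ with $c$ small, \eqref{eq:trap} shows that at least half the mass of $\nu_t$ lies on $\{X_t\in U\}$ for each $t\le T$.

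The Markov property, the second bound in Proposition~\ref{prop:passages}(2) and \eqref{eq:variance} now give
\[
 \int_{jT'}^{(j+1)T'}\mathcal E_t(x_0)\,dt\ge c\,\epsilon T'^2,\qquad2\le j<\lfloor T/T'\rfloor.
\]
There are at least $T/(4T')$ such intervals, and \eqref{eq:lower} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (1) combines Theorem~\ref{thm:upper}, \eqref{eq:tail} and \eqref{eq:lower}. For (2), let $\bar\pi_t=\frac12(\pi_t+S\pi_t)$. By \eqref{eq:tail} and \eqref{eq:symmetrize}, the expected distance from $\pi_t$ to $\bar\pi_t$ is at most $C(e^{-c\epsilon t}+\epsilon)$. The distance from $\bar\pi_t$ to the two-point mixture is at most
\[
 \int\min\{|x-X_t|,|x-SX_t|\}\,\pi_t(dx).
\]
By Theorem~\ref{thm:quotient}, $E\int|q(x)-q(X_t)|^2\pi_t(dx)\le C\delta^2$. So \eqref{eq:lift} bounds the expectation of the last display by $C\delta^{1/2}$.
\end{proof}

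\begin{remark}
Theorem~\ref{thm:lower} remains true if $x_1^2$, $x_1x_2$ and $x_2^2$ are also observed, in independent white noise of intensity at least $c\epsilon$. One adds these observation paths to the first entry of $\mu_t^x$. Since $|q(X^*)-q(X)|\le C|\psi||w-\psi|$, they increase the relative entropy in Lemma~\ref{lem:reflection} by a bounded amount. The rest of the proof is unchanged.
\end{remark}

\section{Summary and discussion}
We have described what the third component of the weakly forced Lorenz--63 system reveals over long times. It determines the state modulo the symmetry to noise level, uniformly in time. When $\sigma=O(\epsilon)$, it also preserves a known initial sign for a time of exact order $1/\epsilon$, on average over initial states near the attractor and away from the origin. On longer time scales the filter approaches an equal mixture of two mirror-image points, and its mean approaches the $z$-axis.

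For small noise, this locates the difficulty with the observation pattern on which the method of \citet{kt} fails. No higher-order expansion or reset rule can track the full state beyond that horizon, since the optimal filter cannot. A representation meant to last longer has to allow two modes, or has to work with the invariant variables $q$, whose equation \eqref{eq:q} is observable along every orbit. Our results do not prove that their particular recursion blows up, and they give no numerical threshold for the noise levels used in their experiments.

Two questions remain open. When $\epsilon\ll\sigma\ll1$, we only place the horizon between constant multiples of $1/\sigma$ and $1/\epsilon$. When $\sigma/\epsilon$ is fixed, it is natural to expect the critical passages to form a Poisson process on the time scale $1/\epsilon$, and the error to have an exponential limiting profile. Proving this would require asymptotic formulas in place of the two-sided bounds of Section 4, and a description of the posterior at each passage.

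\end{document}
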